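# Exact Safety Charts for Lag-Free Connected Cruise Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety charts show which controller gains allow a connected automated vehicle to follow another vehicle safely. Existing charts for connected cruise control rest on sufficient conditions. This paper derives exact charts for the saturated, lag-free model of Molnar, Orosz and Ames, with respect to distance, time headway and time to conflict. We allow any positive distance gain, any nonnegative speed gain, any acceleration gain in $[0,1]$, and unknown nonnegative resistance. The lead vehicle has bounded nonnegative speed, may reach the speed limit, and may or may not obey a braking bound. We prove that the safe set has a nonempty invariant subset if and only if the standstill margin reaches an explicit threshold. If it does, all motions starting from steady driving are safe. If it does not, every initial state can be driven to a violation. For time headway without acceleration feedback or a braking bound, we also determine all safe initial states within the speed limit.

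## I. INTRODUCTION

Connected cruise control (CCC) lets an automated vehicle respond to data received from the traffic ahead [2]. Its gains must provide safety as well as stability. He and Orosz [4] introduced *safety charts* to display safe gains. Using control barrier functions [3], Molnar, Orosz and Ames [1] derived such charts for time headway, distance and time to conflict. Chen, Orosz and Molnar [5] extended the time headway chart to response lag and to several connected vehicles. The conditions in [1], [5] are sufficient for the invariance of a set chosen in advance. When they fail, one does not know whether the gains or the chosen set are at fault.

Related results concern linear closed loops. These include collision avoidance by external positivity [6], invariant half-planes for constant time headway control [7], and a characterization of the linear feedbacks that satisfy prescribed barrier inequalities globally [8]. Worst-case responses of linear systems are described by support functions and impulse responses [9], [10], also for inputs bounded in magnitude and rate [11], and we borrow this technique. For a nonlinear car-following law with fixed parameters, safe states have been computed by numerical reachability analysis [12].

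In this paper, we keep the nonlinear, lag-free closed loop of [1] and optimize over all invariant sets. We make two contributions under the assumptions of Section II.

First, we give a necessary and sufficient condition for the safe set to contain a nonempty invariant set. It covers all three safety measures and requires only a scalar maximization. No choice of barrier function can enlarge the resulting charts.

Second, we make the condition explicit in the two settings of [1]. For time headway we obtain a closed form and the exact set of safe initial states within the speed limit. The margin required in [1] can exceed the exact one by an arbitrarily large factor. For distance and time to conflict we find an optimal acceleration gain.

The enlarged charts guarantee safety from a subset of the safe set that includes all steady states. Section III shows that some restriction of the initial states is unavoidable.

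## II. CONNECTED CRUISE CONTROL

A connected automated vehicle (CAV) with speed $v$ follows, at distance $D$, a leader with speed $v_{\rm L}$. As in [1], the state $x=(D,v,v_{\rm L})$ obeys:

$$\dot D=v_{\rm L}-v,\qquad \dot v=k_{\rm d}-p,\qquad \dot v_{\rm L}=a_{\rm L}, \tag{1}$$

with resistance $p$ and the CCC law:

$$\begin{gathered}k_{\rm d}=A\big(V(D)-v\big)+B\big(W(v_{\rm L})-v\big)+Ca_{\rm L},\\ V(D)=\min\{\kappa(D-D_{\rm st}),v_{\max}\},\qquad W(v_{\rm L})=\min\{v_{\rm L},v_{\max}\}.\end{gathered} \tag{2}$$

Here $D_{\rm st}$ is the standstill distance and $v_{\max}$ is the speed limit. With $\bar v$ denoting the leader's top speed, we assume throughout that:

$$A>0,\quad B\ge0,\quad 0\le C\le1,\quad \kappa>0,\quad 0<v_{\max}\le\bar v<\infty. \tag{3}$$

The state space is $\mathcal X=\mathbb R^2\times[0,\bar v]$. A motion is *admissible* if:

- $v_{\rm L}$ is locally Lipschitz, takes values in $[0,\bar v]$, and satisfies $a_{\rm L}\ge-\gamma(v_{\rm L})$ almost everywhere;
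- $p(t)\ge0$ is measurable and locally bounded.

The braking bound $\gamma$ is continuous on $[0,\bar v]$ and positive on $(0,\bar v]$. We also allow $\gamma\equiv\infty$, meaning no bound. The signal $p$ covers the resistance $p(v)$ of [1], upper limits on acceleration, and safety filters that only reduce the command. As in [1], the CAV's braking is not limited.

Up to positive factors, the three safety measures of [1] have the form:

$$h(x)=D-D_{\rm sf}-T(v-\varepsilon v_{\rm L}),\qquad \mathcal S=\{x\in\mathcal X:h(x)\ge0\}, \tag{4}$$

with $T\ge0$ and $\varepsilon\in\{0,1\}$. They measure *distance* if $T=0$, *time headway* if $T>0$ and $\varepsilon=0$, and *time to conflict* if $T>0$ and $\varepsilon=1$. In the last case $h=D-D_{\rm sf}+T\dot D$, so a motion in $\mathcal S$ also preserves $D\ge D_{\rm sf}$.

We call $\Delta=D_{\rm st}-D_{\rm sf}$ the *standstill margin*. We write $\bar\kappa=1/T\in(0,\infty]$ and $z^\pm=\max\{\pm z,0\}$.

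## III. BARRIER FUNCTIONS AND INVARIANT SETS

A set is *invariant* if no admissible motion leaves it. By checking the sign of $\dot h$ on the boundary of $\mathcal S$, [1] obtained the following charts.

**Theorem 1** ([1, Theorems 3 and 4]). *Let $\Delta>0$, $T>0$ and $\bar\kappa\ge\kappa$, and consider motions with $p=p(v)\ge0$ and $v,v_{\rm L}\in[0,\bar v]$. For time headway with $C=0$, they do not leave $\mathcal S$ if:*

$$A\kappa\Delta\ge|\bar\kappa-B|\,\bar v. \tag{5}$$

*For time to conflict with $\gamma$ of class $\mathcal K$, they do not leave $\mathcal S\cap\{D\ge D_{\rm sf}\}$ if:*

$$A\kappa\Delta\ge(\bar\kappa-B)^+\bar v+\max_{z\in[0,\bar v]}\big[(1-C)\gamma(z)-(\bar\kappa-B+A)z\big]. \tag{6}$$

In general, (5) cannot be relaxed while keeping all of $\mathcal S$ invariant. Indeed, for $\bar\kappa=\kappa$ and $\bar v=v_{\max}$, we have $\dot h/T=A\kappa\Delta+(\kappa-B)(v_{\rm L}-v)+p$ on the boundary. However, a CAV that starts from ordinary driving may never reach the offending boundary states.

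We therefore study the standard worst-case value:

$$M(x_0)=\inf\{h(x(t)):\ t\ge0,\ x(\cdot)\text{ admissible},\ x(0)=x_0\}.$$

It satisfies $M\le h$, and it is nondecreasing along admissible motions because these can be concatenated. Hence $\{M\ge0\}$ is the largest invariant subset of $\mathcal S$. It contains every subset of $\mathcal S$ that any barrier function can certify.

We call $x$ a *steady state* if $v=v_{\rm L}=V(D)$. All steady states lie in:

$$\mathcal R=\{x\in\mathcal X:\ 0\le v\le\min\{V(D),v_{\rm L}\}\},$$

where the CAV is no faster than either its range policy or the leader.

## IV. SAFE CONNECTED CRUISE CONTROL

We now determine when $\{M\ge0\}$ is nonempty. The proofs are in the Appendix.

### A. Exact Safety Charts

Introduce:

$$\sigma=A+B,\qquad b=B-\sigma C,\qquad c=T(\varepsilon-C),\qquad P(r)=r^2-\sigma r+A\kappa.$$

Define two weights on $\tau\ge0$ by:

$$\phi'=-A\kappa\theta q,\qquad q'=\phi-\sigma q,\qquad \phi(0)=1,\quad q(0)=T. \tag{7}$$

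Here $\theta=1$ before the first zero $\tau_*\in(0,\infty]$ of $\phi$, and $\theta=0$ from then on. Thus (7) is the adjoint equation of the linearized loop, except that $\phi$ is frozen once it vanishes. This cutoff accounts exactly for the saturation of $V$.

The weights are elementary functions. If $g''+\sigma g'+A\kappa g=0$ with $g(0)=0$ and $g'(0)=1$, then $q=g+Tg'$ before $\tau_*$, and $q=q(\tau_*)e^{-\sigma(\tau-\tau_*)}$ afterwards.

The leader's speed $\tau$ seconds ago influences $h$ through the kernel:

$$m=(1-C)\phi-bq=(1-C)q'+Aq. \tag{8}$$

It changes sign at most once (Lemma 1). Let $\tau_{\rm L}$ be the time at which it changes from negative to positive, with $\tau_{\rm L}=\infty$ if this does not happen.

Let $\nu$ be the leader's *emergency stop*: $\nu(t)=v_{\max}$ for $t<0$, then $\dot\nu=-\gamma(\nu)$ while $\nu>0$, and $\nu=0$ afterwards. If $\gamma\equiv\infty$, set $\nu(t)=0$ for $t\ge0$. The *critical margin* is:

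$$\begin{gathered}\Delta^*=E+c^-\bar v+\sup_{s\in\mathbb R}N(s),\\ E=\frac{Av_{\max}}{\sigma}\,q(\tau_*),\qquad N(s)=-c^+\nu(s)-\int_0^{\tau_{\rm L}}m(\tau)\nu(s-\tau)\,d\tau,\end{gathered} \tag{9}$$

with $E=0$ if $\tau_*=\infty$. Since $N(s)\to0$ as $s\to\infty$, we have $\Delta^*\ge0$.

**Theorem 2.** *Consider (1)–(2) under (3), with any safety measure (4). Then:*

$$M(x)\le\Delta-\Delta^*\quad\text{for all }x\in\mathcal X,\qquad\text{with equality for all }x\in\mathcal R.$$

*Moreover, the following are equivalent:*

1. *$\Delta\ge\Delta^*$;*
2. *$\mathcal S$ has a nonempty invariant subset;*
3. *$\mathcal S$ has an invariant subset containing $\mathcal R$;*
4. *every admissible motion with $p\equiv0$ that starts at a steady state stays in $\mathcal S$.*

Unlike Theorem 1, this result assumes neither $\bar\kappa\ge\kappa$ nor bounds on the CAV's own speed. Statement 4 shows that robustness to the unknown $p$ costs no margin. For time to conflict, the same chart applies to $\mathcal S\cap\{D\ge D_{\rm sf}\}$, since $D\ge D_{\rm st}$ on $\mathcal R$.

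The proof identifies the worst motions. If $\tau_{\rm L}=\infty$, the leader makes one emergency stop, possibly while the CAV is still far behind. If $\tau_{\rm L}<\infty$, the leader launches from standstill and may then brake. If $c<0$, the leader finishes with a sudden acceleration.

In the settings of Theorem 1, these violations need neither reversing nor speeding.

**Proposition 1.** *Let $c\ge0$, $\bar\kappa\ge\kappa$ and $0\le\Delta<\Delta^*$. Then some admissible motion with $p\equiv0$ starts at a steady state and reaches $h<0$ while keeping $v,v_{\rm L}\in[0,v_{\max}]$.*

Consequently, under (3), the exact charts contain both charts of Theorem 1.

### B. Safe Time Headway

Consider the setting of (5). We include $T=0$, which gives the distance measure.

**Theorem 3.** *Let (3) hold with $C=0$, $\varepsilon=0$ and $\gamma\equiv\infty$.*

*(a) If $\bar\kappa\ge\kappa$, then:*

$$\frac{\Delta^*}{v_{\max}}=\begin{cases}0,& B\le\bar\kappa\text{ and }P\le0\text{ somewhere in }[B,\bar\kappa],\\ (1-B/\kappa)\,Q,& B\le\bar\kappa\text{ and }P>0\text{ on }[B,\bar\kappa],\\ (B/\kappa-1)\,Q+T-1/\kappa,& B>\bar\kappa,\end{cases} \tag{10}$$

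*where:*

$$Q=\sqrt{\frac{1-\sigma T+A\kappa T^2}{A(\kappa-B)}}\ \exp\left(-\frac\sigma2\int_B^{\bar\kappa}\frac{dr}{P(r)}\right).$$

*In particular, $\Delta\ge\Delta^*$ holds whenever:*

$$(A+B)\,\kappa\Delta\ge v_{\max}\operatorname{dist}\big(B,[\kappa,\bar\kappa]\big). \tag{11}$$

*(b) For every $T\ge0$ and every state with $v\le v_{\max}$:*

$$\begin{gathered}M(x)=\min\Big\{\Delta-\Delta^*,\ \inf_{0\le\ell<\tau_*}J_\ell(x)\Big\},\\ J_\ell(x)=\Delta+\phi(\ell)(D-D_{\rm st})-q(\ell)v-v_{\max}\int_0^\ell m^-\,d\tau.\end{gathered}$$

Thus, when $\Delta\ge\Delta^*$, the safe initial states with $v\le v_{\max}$ are exactly those in all the half-planes $J_\ell\ge0$.

By (11), the margin demanded by (5) is at least $(A+B)/A$ times the exact one, and this factor is unbounded. Moreover, chart (5) collapses to a line as $\bar v\to\infty$ with $v_{\max}$ fixed, whereas (10) does not depend on $\bar v$.

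For example, take the values used in [1]: $\kappa=\bar\kappa=0.6\ {\rm s}^{-1}$, $v_{\max}=\bar v=15$ m/s, $\Delta=4$ m and $A=0.4\ {\rm s}^{-1}$. Condition (5) permits $B\in[0.536,0.664]\ {\rm s}^{-1}$, while (10) permits approximately $[0.41,0.85]\ {\rm s}^{-1}$.

At the unsafe design $B=0.3\ {\rm s}^{-1}$ of [1], condition (5) asks for a margin of $18.75$ m, whereas $\Delta^*\approx6.94$ m. For the distance measure, the same gains give $\Delta^*\approx3.76$ m. Starting from $\mathcal R$, this design can therefore violate the time headway, but never the safe distance.

### C. Safe Distance and Time to Conflict

For these measures, we can quantify the benefit of acceleration feedback.

**Theorem 4.** *Let (3) hold with $\varepsilon=1$ and $T\ge0$.*

*(a) $\Delta^*$ is nonincreasing in $C\in[0,1]$. For $C\ge B/(A+B)$ it equals $E$, which depends on neither $C$ nor $\gamma$.*

*(b) $E=0$ if and only if $P(r)\le0$ for some real $r\in(0,\bar\kappa]$.*

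*(c) If $\bar\kappa\ge\kappa$, the value in (10) bounds $\Delta^*/v_{\max}$ from above for all $C$ and $\gamma$, with equality for $C=0$ and $\gamma\equiv\infty$.*

Hence $C=B/(A+B)$ minimizes the required margin for every braking bound at once. Also, (11) is sufficient for all $C$ and $\gamma$ when $\bar\kappa\ge\kappa$. With the above parameters, $B=0.6\ {\rm s}^{-1}$, $C=0.5$ and $\gamma(z)=\sqrt{20z}$, condition (6) asks for about $13$ m, whereas $\Delta^*=0$.

### D. Multiple Connected Vehicles

The controller in [5] adds $\sum_jB_j(W(v_j)-v)$ to (2), where $B_j\ge0$ and $v_j$ are the speeds of vehicles farther ahead. Treat these speeds as arbitrary signals in $[0,\bar v]$, and set:

$$B_\Sigma=\sum_jB_j,\qquad \hat A=A+B_\Sigma,\qquad \hat\kappa=\frac{A\kappa}{\hat A},\qquad \hat D_{\rm st}=D_{\rm st}-\frac{B_\Sigma v_{\max}}{A\kappa}.$$

The controller equals (2) with the hatted parameters, minus $\sum_jB_j(v_{\max}-W(v_j))$. This sum is nonnegative and vanishes for $v_j\equiv v_{\max}$. Absorbing it into $p$ shows that the two loops have the same admissible motions. By Theorem 2, the exact lag-free chart is:

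$$\Delta\ge\frac{B_\Sigma v_{\max}}{A\kappa}+\hat\Delta^*,$$

where $\hat\Delta^*$ is (9) evaluated at $\hat A$ and $\hat\kappa$. For time headway with $C=0$ and $\bar\kappa\ge\kappa$, (11) shows that this chart contains $A\kappa\Delta\ge(|\bar\kappa-B|+B_\Sigma)\bar v$, the zero-lag form of the gain condition in [5, Theorem 3].

## CONCLUSION

Under (3), we determined the least standstill margin for which lag-free CCC has a nonempty invariant safe set, with respect to distance, time headway and time to conflict. The same margin protects all motions that start from steady driving. Exact charts with response lag or with limited braking of the CAV are left for future work.

## APPENDIX

Set $d=D-D_{\rm st}$ and $w=v-Cv_{\rm L}$. Then:

$$\begin{gathered}\dot d=(1-C)v_{\rm L}-w,\qquad \dot w=AV(D)+BW(v_{\rm L})-\sigma w-\sigma Cv_{\rm L}-p,\\ h=\Delta+d-Tw+cv_{\rm L}.\end{gathered} \tag{12}$$

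This system is globally Lipschitz and does not contain $a_{\rm L}$. When bounding $M$ from above, we may therefore let $v_{\rm L}$ make finitely many upward jumps, with $d$ and $w$ continuous. Inserting a ramp of duration $\eta$ at each jump gives an admissible motion and changes the final state by $O(\eta)$. If $\gamma\equiv\infty$, the same holds for downward jumps.

**Lemma 1.** *The weights decay exponentially and satisfy $\phi\ge0$ and $q>0$ for $\tau>0$. Also $g>0$ on $(0,\tau_*)$. Exactly one of the following holds.*

- *(S) $\tau_{\rm L}=\infty$, and there is $\tau_0\in[0,\infty]$ with $m\ge0$ on $(0,\tau_0)$ and $m\le0$ on $(\tau_0,\infty)$.*
- *(L) $0<\tau_{\rm L}<\infty$, with $m<0$ before $\tau_{\rm L}$ and $m>0$ after it. In this case $\tau_*=\infty$, $b>0$, and $m_0:=(1-C)g'+Ag>0$ on $[0,\infty)$. We set $\tau_0=0$.*

*If $\bar\kappa\ge\kappa$, then (L) holds if and only if $m(0)<0$.*

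*Proof.* By construction $\phi\ge0$, and $q'+\sigma q=\phi$ gives $q>0$. Decay follows from $\sigma,A\kappa>0$. Before $\tau_*$ we have $\phi=g'+(\sigma-TA\kappa)g$. This expression is negative at the first positive zero of $g$, if there is one, so $\tau_*$ comes earlier.

On $(0,\tau_*)$, the ratio $\rho=\phi/q$ satisfies:

$$\rho'=-P(\rho),\qquad \rho(0^+)=\bar\kappa. \tag{13}$$

It is therefore constant or strictly monotone there. If $\tau_*<\infty$, it decreases to zero and stays at zero. Since $m=q\,((1-C)\rho-b)$, the two sign patterns follow.

In case (L), $C<1$ and $\rho$ increases strictly. Thus $m(0)<0$, $\tau_*=\infty$, and $\rho$ lies between the roots $\lambda_1<\lambda_2$ of $P$. Hence $0<b=(1-C)\rho(\tau_{\rm L})<(1-C)\lambda_2$, and:

$$m_0=(1-C)(g'+\sigma g)-bg\ge(1-C)(g'+\lambda_1g)=(1-C)e^{-\lambda_2\tau}>0.$$

Finally, let $\bar\kappa\ge\kappa$ and $m(0)<0$. Then $T>0$, $C<1$ and $\kappa\le\bar\kappa<b/(1-C)\le B$. Both $P(\kappa)=\kappa(\kappa-B)$ and $P(B)=A(\kappa-B)$ are negative, so $P<0$ on $[\kappa,B]$. By (13), $\rho$ increases past $B$, which gives (L). ∎

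Integrating (7) and (8) yields, for $\tau\le\tau_*$:

$$A\kappa\int_\tau^{\tau_*}q=\phi(\tau),\qquad \int_\tau^\infty m=\frac{\phi(\tau)}\kappa-(1-C)q(\tau)+\frac E{v_{\max}}. \tag{14}$$

**Lemma 2.** *Every solution of (12) on $[t-\ell,t]$ with $p\ge0$ satisfies:*

$$\begin{aligned}h(x(t))={}&\Delta+\phi(\ell)d(t-\ell)-q(\ell)w(t-\ell)+cv_{\rm L}(t)\\&+\int_0^\ell\big[mW(v_{\rm L})-Av_{\max}(1-\theta)q+\delta\big]\,d\tau,\end{aligned} \tag{15}$$

*where, in the integrand, the weights are evaluated at $\tau$, the motion at $t-\tau$, and:*

$$\delta=qp+Aq\big(\theta\kappa d+(1-\theta)v_{\max}-V(D)\big)+\big((1-C)\phi+\sigma Cq\big)\big(v_{\rm L}-W(v_{\rm L})\big)\ge0.$$

*Proof.* By (7) and (12), the derivative of $\phi(t-t')d(t')-q(t-t')w(t')$ with respect to $t'$ is:

$$Aq\big(\theta\kappa d-V(D)\big)+\big((1-C)\phi+\sigma Cq\big)v_{\rm L}-BqW(v_{\rm L})+qp.$$

This is the integrand in (15). Each term of $\delta$ is nonnegative by (2) and Lemma 1. ∎

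For finite $\gamma$, let $\Gamma(z)=\int_z^{v_{\max}}dr/\gamma(r)\in[0,\infty]$. Then $\nu(\Gamma(z))=z$, with $\nu(\infty)=0$. Let $\mathcal U$ consist of the measurable functions $u:[0,\infty)\to[0,v_{\max}]$ with:

$$\Gamma(u(\tau_1))\le\Gamma(u(\tau_2))+\tau_2-\tau_1\qquad\text{for all }\tau_1\le\tau_2. \tag{16}$$

For $\gamma\equiv\infty$, omit (16). The braking bound makes $\Gamma(W(v_{\rm L}))$ grow at rate at most one, so histories $u(\tau)=W(v_{\rm L}(t-\tau))$ satisfy (16). Upward jumps of $v_{\rm L}$ preserve this property.

**Lemma 3.** *We have:*

$$\sup_{u\in\mathcal U}\Big[-c^+u(0)-\int_0^\infty mu\Big]=\sup_sN(s).$$

*For $\gamma\equiv\infty$, both sides equal $v_{\max}\int_0^\infty m^-$.*

*Proof.* The function equal to $\nu(s-\tau)$ for $\tau<\tau_{\rm L}$ and to zero afterwards belongs to $\mathcal U$ and gives the value $N(s)$. It remains to bound the left side from above. If $\tau_0=\infty$, then $m\ge0$ and both sides vanish. Let $\tau_0<\infty$.

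For $\gamma\equiv\infty$, the bracket is at most $v_{\max}\int m^-=N(\tau_0)$.

For finite $\gamma$, choose $s=\tau_0+\Gamma(u(\tau_0))$. By (16), $u(\tau)\ge\nu(s-\tau)$ for $\tau\le\tau_0$ and $u(\tau)\le\nu(s-\tau)$ for $\tau\ge\tau_0$. The kernel is nonnegative on $(0,\tau_0)$, nonpositive on $(\tau_0,\tau_{\rm L})$, and nonnegative afterwards. Hence the bracket is at most $N(s)$, where $N(\infty)=0$. ∎

### Proof of Theorem 2

*Step 1: lower bound on $\mathcal R$.* Let $x(0)\in\mathcal R$ and $a=v(0)$. Apply (15) to the steady state with speed $a$ and $d=a/\kappa$, once with $\ell=t$ and once with $\ell\to\infty$. Subtracting gives:

$$\phi(t)\frac a\kappa-q(t)(1-C)a\ge\int_t^\infty\big[ma-Av_{\max}(1-\theta)q\big]\,d\tau.$$

Since $d(0)\ge a/\kappa$ and $w(0)\le(1-C)a$, the same lower bound holds for $\phi(t)d(0)-q(t)w(0)$.

For any admissible motion from $x(0)$, set $u(\tau)=W(v_{\rm L}(t-\tau))$ for $\tau\le t$ and $u(\tau)=a$ afterwards. Then $u\in\mathcal U$, because $a\le W(v_{\rm L}(0))$. Equation (15) and Lemma 3 give:

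$$h(x(t))\ge\Delta-E-c^-\bar v+c^+u(0)+\int_0^\infty mu\ \ge\ \Delta-\Delta^*.$$

*Step 2: extremal motions.* Fix $s\in\mathbb R$ and let $p\equiv0$. We construct a motion that starts at a steady state and has $\delta\equiv0$ in (15) with final time $s$.

In case (S), take $v_{\rm L}=\nu$. With $y=d-v_{\max}/\kappa$, the closed loop reads:

$$\ddot y+\sigma\dot y+A\kappa\min\{y,0\}=f,\qquad f=A(\nu-v_{\max})+(1-C)\dot\nu\le0. \tag{17}$$

The forcing vanishes for $t<0$. If $\gamma\equiv\infty$, it includes a nonpositive impulse at $t=0$, and we take $\dot y$ right-continuous.

If $\tau_*=\infty$, then $g\ge0$. The convolution $y=g*f$ is nonpositive and therefore solves (17).

If $\tau_*<\infty$, put $t_*=s-\tau_*$. For $t\le t_*$, define $y$ by:

$$\dot y(t)=\int_{(-\infty,t]}e^{-\sigma(t-t')}f(t')\,dt'\le0,\qquad y(t_*)=0.$$

Then $y\ge0$ there, so $y$ solves (17). For $t_*\le t\le s$, continue with:

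$$y(t)=g(t-t_*)\dot y(t_*)+\int_{(t_*,t]}g(t-t')f(t')\,dt'.$$

This is nonpositive because $g\ge0$ on $[0,\tau_*]$, so it also solves (17).

In both constructions the motion rests at a steady state for $t<0$. At time $s-\tau$, it has $V(D)=\kappa d$ if $\tau<\tau_*$ and $V(D)=v_{\max}$ otherwise. Thus $\delta\equiv0$.

In case (L), keep both vehicles at rest with $d=0$ until time $s-\tau_{\rm L}$, and take $v_{\rm L}=\nu$ afterwards. The solution of the unsaturated loop is $d=m_0*v_{\rm L}$. Since $m_0>0$ and $\int_0^\infty m_0=1/\kappa$, it satisfies $0\le\kappa d\le v_{\max}$. Hence it solves the saturated loop, and again $\delta\equiv0$.

In either case, if $c<0$, let $v_{\rm L}$ jump to $\bar v$ at time $s$. Letting $\ell\to\infty$ in (15) gives:

$$h(x(s))=\Delta-E-c^-\bar v-N(s). \tag{18}$$

Since $s$ is arbitrary, admissible motions from steady states with $p\equiv0$ bring $h$ arbitrarily close to $\Delta-\Delta^*$.

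*Step 3: arbitrary initial states.* The function $M$ is upper semicontinuous. To see this, fix a motion on a finite interval and perturb its initial state, with $z$ denoting the new initial leader speed. If $v_{\rm L}(0)>0$, prepend a short admissible ramp from $z$ to $v_{\rm L}(0)$. If $v_{\rm L}(0)=0$, replace $v_{\rm L}$ by $\max\{v_{\rm L},z\}$. By (12), the final state converges to the original one as the perturbation vanishes.

Since $M$ is also nondecreasing along motions, $M(x)\le M(x')$ whenever a motion from $x$ converges to $x'$.

Let $x_a$ be the steady state with speed $a$ and $d=a/\kappa$. From any $x$, the leader can reach a given speed $a\in(0,v_{\max})$ in finite time and hold it. With $p=0$, we then have $\ddot d+\sigma\dot d+A(V(D)-a)=0$. The energy:

$$\tfrac12\dot d^{\,2}+A\int_{a/\kappa}^d\big(\min\{\kappa z,v_{\max}\}-a\big)\,dz$$

is radially unbounded and has derivative $-\sigma\dot d^{\,2}$. LaSalle's principle gives convergence to $x_a$, so $M(x)\le M(x_a)$. Upper semicontinuity extends this inequality to $a=0$ and $a=v_{\max}$.

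The remaining steady states have $v=v_{\max}$ and $y>0$. Start at $x_{v_{\max}}$, hold $v_{\rm L}=v_{\max}$, and apply a pulse $p\ge0$. Then $\ddot y+\sigma\dot y=p$, and $y$ converges to $\sigma^{-1}\int p$, which can be any positive number.

Therefore $M(x)\le M(x')$ for every steady state $x'$, and Step 2 gives $M(x)\le\Delta-\Delta^*$.

*Step 4: equivalences.* By Step 1, statement 1 implies statement 3, with the set $\{M\ge0\}$. Statement 3 implies statements 2 and 4. These imply statement 1 by Steps 3 and 2, respectively. ∎

### Proof of Proposition 1

We may assume that $\gamma$ is finite. Indeed, for constant $\gamma\to\infty$, $\sup N$ tends to $v_{\max}\int m^-$: take $s=\tau_0+v_{\max}/\gamma$, the case $\tau_0=\infty$ being trivial.

Choose $s$ with $E+N(s)>\Delta$, and use the motion of Step 2. It has $h(x(s))<0$.

In case (L), we have $\dot w=AV(D)+bv_{\rm L}-\sigma w$, with $b>0$, $A+b=(1-C)\sigma$ and $V(D),v_{\rm L}\in[0,v_{\max}]$. Thus $0\le w\le(1-C)v_{\max}$ and $0\le v\le v_{\max}$. This remains true when the jump is replaced by a ramp.

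In case (S), $\dot v\le\sigma(v_{\max}-v)$, so $v\le v_{\max}$. Suppose that $v$ first vanishes at $t_1<s$ and that $h\ge0$ up to that time. It suffices to derive a contradiction.

If $\tau_*<\infty$, then $v=\nu-\dot y>0$ for $t\le t_*$, since $\dot y<0$ there whenever $t>0$. Hence, in all cases, $\ell=s-t_1<\tau_*$ and $\phi(\ell)>0$. Furthermore, $w(t_1)\le0$ and $d(t_1)\ge-\Delta$. The latter follows from $h(x(t_1))\ge0$ if $\varepsilon=0$, and from the observation after (4) if $\varepsilon=1$. Equation (15) gives:

$$h(x(s))\ge(1-\phi(\ell))\Delta-n,\qquad n=-c\nu(s)+\int_0^\ell q\psi,$$

where $\psi(\tau)=(b-(1-C)\rho(\tau))\,\nu(s-\tau)$.

We claim that $n\le(1-\phi(\ell))(E+N(s))$. This is clear if $n\le0$. Otherwise $\psi>0$ somewhere in $(0,\ell)$. Since $m(0)\ge0$ by Lemma 1, $\rho$ must be nonincreasing. Therefore $\psi\le\psi(\ell)$ before $\ell$, and $\psi\ge\psi(\ell)>0$ after it. By (14):

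$$n\le\psi(\ell)\frac{1-\phi(\ell)}{A\kappa},\qquad N(s)-n\ge\psi(\ell)\frac{\phi(\ell)}{A\kappa}.$$

These inequalities give $n\le(1-\phi(\ell))N(s)$, which proves the claim.

With (18), we obtain $h(x(s))\ge(1-\phi(\ell))h(x(s))$. This contradicts $h(x(s))<0$ and $\phi(\ell)>0$. ∎

### Proof of Theorem 3

Here $c=0$, $w=v$ and $m=q(\rho-B)$. By Lemma 3, $\Delta^*=E+v_{\max}\int_0^\infty m^-$.

(a) In the first case of (10), choose $r\in[B,\bar\kappa]$ with $P(r)\le0$. Then $r>0$, and (13) gives $\rho\ge r$. Thus $\tau_*=\infty$, $m\ge0$ and $\Delta^*=0$.

In the second case, $\rho$ decreases to $B$. In the third case, $\rho$ increases to $B$ by Lemma 1. In both cases it arrives at time $\tau_B=\int_B^{\bar\kappa}dr/P(r)\le\tau_*$. Before $\tau_*$, the quantity $Z=\phi^2-\sigma\phi q+A\kappa q^2=q^2P(\rho)$ satisfies $Z'=-\sigma Z$. Since $P(B)=A(\kappa-B)$, this gives $q(\tau_B)=Q$ and $\phi(\tau_B)=BQ$.

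The kernel is nonpositive after $\tau_B$ in the second case and before $\tau_B$ in the third, and it is nonnegative elsewhere. Formula (14) now gives (10).

To prove (11), note that $g\le1/\sigma$ on its first interval of positivity, since $\sigma g=1-A\kappa\int g$ at its maximum. Before $\tau_*$, we also have:

$$m=(1-TB)g'+A(1-\kappa T)g.$$

In the second case, $B<\kappa$, and $m(\tau_B)=0$ gives $g'(\tau_B)\le0$. Hence $Q\le g(\tau_B)\le1/\sigma$. In the third case:

$$\int_0^\infty m^-\le(TB-1)g(\tau_B)\le\frac{B-\bar\kappa}{\kappa\sigma}.$$

Thus $\Delta^*\le v_{\max}\operatorname{dist}(B,[\kappa,\bar\kappa])/(\kappa\sigma)$ in all cases.

(b) Consider a motion from $x$. For $\ell<\tau_*$, (15) gives $h(x(\ell))\ge J_\ell(x)$. For $\ell\ge\tau_*$, use $m=-Bq$ beyond $\tau_*$ and $\sigma\int_\ell^\infty q=q(\ell)$ to obtain:

$$h(x(\ell))\ge\Delta-\Delta^*+q(\ell)\big(v_{\max}-v(0)\big)\ge\Delta-\Delta^*.$$

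This proves the lower bound on $M$.

By Theorem 2, it remains to show that $M(x)\le J_\ell(x)$ whenever $\ell<\tau_*$ and $J_\ell(x)<\Delta-\Delta^*$. Take $p=0$, with $v_{\rm L}(t)=v_{\max}$ if $m(\ell-t)<0$ and $v_{\rm L}(t)=0$ otherwise. Then $v\le v_{\max}$ persists. By the calculation in Lemma 2, $J_{\ell-t}(x(t))$ is constant as long as $\kappa d\le v_{\max}$.

On the other hand, by (14), every state with $\kappa d\ge v_{\max}\ge v$ satisfies, for $\tau<\tau_*$:

$$J_\tau\ge\Delta-E+v_{\max}\int_\tau^\infty m-v_{\max}\int_0^\tau m^-\ge\Delta-\Delta^*.$$

The motion therefore neither starts in this region nor reaches it by time $\ell$. Hence $h(x(\ell))=J_0(x(\ell))=J_\ell(x)$. ∎

### Proof of Theorem 4

(a) Here $c=T(1-C)\ge0$, while $q$, $E$ and $\mathcal U$ do not depend on $C$. By (8) and Lemma 3:

$$\Delta^*-E=\sup_{u\in\mathcal U}\Big[(1-C)\Big(-Tu(0)-\int_0^\infty q'u\Big)-A\int_0^\infty qu\Big].$$

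The choice $u=0$ gives zero. Since $\int qu\ge0$, the bracket can be positive only if the coefficient of $1-C$ is positive. This proves monotonicity. If $C\ge B/\sigma$, then $b\le0$ and $m\ge0$, so the supremum vanishes.

(b) We have $E=0$ exactly when $\tau_*=\infty$. If $P(r)\le0$ for some $r\in(0,\bar\kappa]$, then (13) gives $\rho\ge r$, so $\tau_*=\infty$. Otherwise $\tau_*=\int_0^{\bar\kappa}dr/P(r)<\infty$.

(c) By (a) and the definition of $\mathcal U$, the margin is largest for $C=0$ and $\gamma\equiv\infty$. There it equals $E+v_{\max}\int m^-$ by Lemma 3. This does not depend on $\varepsilon$ and was evaluated in Theorem 3. ∎

## REFERENCES

[1] T. G. Molnar, G. Orosz, and A. D. Ames, "On the safety of connected cruise control: Analysis and synthesis with control barrier functions," arXiv:2309.00074, 2023.

[2] J. I. Ge and G. Orosz, "Dynamics of connected vehicle systems with delayed acceleration feedback," *Transportation Research Part C*, vol. 46, 2014.

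[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[4] C. R. He and G. Orosz, "Safety guaranteed connected cruise control," in *IEEE International Conference on Intelligent Transportation Systems*, 2018.

[5] Y. Chen, G. Orosz, and T. G. Molnar, "Safe and stable connected cruise control for connected automated vehicles with response lag," arXiv:2409.06884, 2024.

[6] J. Lunze, "Adaptive cruise control with guaranteed collision avoidance," *IEEE Transactions on Intelligent Transportation Systems*, vol. 20, 2019.

[7] D. Theodosis, A. Samii, and N. Bekiaris-Liberis, "A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees," arXiv:2607.24228, 2026.

[8] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

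[9] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Mathematical Problems in Engineering*, vol. 4, 1998.

[10] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[11] W. Khaisongkram, "The worst-case norm of uncertain linear systems under inputs with magnitude bound and rate limit," Ph.D. dissertation, Chulalongkorn University, 2006.

[12] F.-C. Chou et al., "Reachability analysis for FollowerStopper: Safety analysis and experimental results," arXiv:2112.14345.
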